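\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\pre}{\mathrm{Pref}}
\newcommand{\Con}[1]{{\normalfont\textsc{Con#1}}}
\newcommand{\pl}{{+}}
\newcommand{\mi}{{-}}

\title{A short proof that learning finite-state machines\\ from a single binary run is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitru, Yoshinaka and Shinohara proved that it is NP-complete to decide whether a deterministic finite automaton of a given size agrees with a labeling of all the prefixes of one binary string.
They obtained the same result for Moore and Mealy machines observed along one binary run.
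In this paper, we give a simpler proof.
It is a direct reduction from graph coloring in which the opening segment of the run uses up all the available states, and each color is a single state.
It needs neither binary encodings nor size estimates for gadgets, and one lemma covers all three machine models.
\end{abstract}

\section{Introduction}
A basic task in grammatical inference is to find a smallest deterministic finite automaton (DFA) that agrees with given positive and negative examples.
Its NP-hardness goes back to \citet{Gold} and \citet{Angluin}, who worked with Mealy-type machines; \citet{Lingg} give a proof for DFAs over two letters.
Strong lower bounds on approximation are due to \citet{PittW} and \citet{Chalermsook}.

The hardness survives severe restrictions on the sample.
\citet{Zhang} established it for prefix-closed samples, and \citet{Ueno} for samples made of some of the prefixes of one string.
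\citet[Theorem~5]{DYS} imposed both restrictions and proved NP-completeness when the sample is the set of \emph{all} prefixes of \emph{one binary} string.
Their theorem also covers Moore and Mealy machines that have to reproduce one run with binary input and output.
Earlier, \citet{HK} had obtained hardness from a single example for another model, total functional nondeterministic Mealy machines, with three input letters.

In this paper, we give a short, self-contained proof of the theorem of Dumitru et al.
The only result we assume is the NP-hardness of graph coloring.
The original proof has two stages, and each uses a padding so long that the rest of the automaton is small by comparison.
Ours has one stage, and its state bound is exact.

Several ingredients are borrowed.
Separating adjacent vertices by a common suffix is the idea of Zhang's reduction, and \citet{Chalermsook} use vertex names as such suffixes, as we do.
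\citet{Lingg}, adapting Gold's proof, force all states onto a cycle on one letter and address them in unary.
\citet[Lemmas~1 and~2]{HK} force such a cycle by going around it twice, and use it to join many examples into one.
Recognizing a state by its response to a fixed input, once as many responses have been seen as there are states, is the method of the checking experiments of \citet{Hennie}.
What we add is a cycle with one positive label for each color, together with tests whose labels are all independent of the coloring.
This one cycle both limits the number of colors and resets the machine, and two input letters suffice.

\section{Preliminaries}
We write $[i,j]$ for $\{i,i+1,\dots,j\}$, $\varepsilon$ for the empty string, $s^k$ for $k$ copies of a string $s$, and $\pre(s)$ for the set of its prefixes.
The input alphabet is $\Sigma=\{0,1\}$ and the output alphabet is $\Delta=\{\pl,\mi\}$.

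Each of our machines has a finite state set $Q$, an initial state $q_0$, and a transition function $\delta\colon Q\times\Sigma\to Q$, whose extension to strings is $\delta^*$.
A \emph{DFA} has in addition a set $F\subseteq Q$, and accepts $s$ when $\delta^*(q_0,s)\in F$.
It is \emph{consistent} with a pair $(D_+,D_-)$ of disjoint finite sets of strings if it accepts every string of $D_+$ and none of $D_-$.

A \emph{Moore machine} has a map $\rho\colon Q\to\Delta$ and emits $\rho(\delta(q,a))$ on reading $a$ in state $q$.
A \emph{Mealy machine} has a map $\lambda\colon Q\times\Sigma\to\Delta$ and emits $\lambda(q,a)$ instead.
For a machine $M$ of either kind, $M_q(s)$ denotes the string emitted while reading $s$ from $q$.
A \emph{run} is a pair $(x,y)\in\Sigma^*\times\Delta^*$ with $|x|=|y|$, and $M$ is \emph{consistent} with it if $M_{q_0}(x)=y$.
Runs are concatenated componentwise.

The \emph{prefix sample} of a run $(x,y)$ is the partition $(D_+,D_-)$ of $\pre(x)$ in which the prefix of length $t\ge1$ is labeled by the $t$-th symbol of $y$, and $\varepsilon\in D_-$.

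\begin{problem}[\Con{DFA}, \Con{Moore}, \Con{Mealy}]
An instance of \Con{DFA} is a sample $(D_+,D_-)$ and a number $m$.
The question is whether some consistent DFA has at most $m$ states.
\Con{Moore} and \Con{Mealy} ask the same about Moore and Mealy machines, with a finite set of runs as the sample.
\end{problem}

\begin{problem}[\textsc{GraphColoring}]
An instance is a simple undirected graph $G=(V,E)$ with $V=[1,n]$ and a number $K$.
The question is whether $G$ has a \emph{$K$-coloring}, that is, a map $\Phi\colon V\to[1,K]$ with $\Phi(i)\ne\Phi(j)$ for all $\{i,j\}\in E$.
\end{problem}
\textsc{GraphColoring} is NP-complete \citep{Karp}.
We assume $n\ge2$ and $1\le K\le n$, since the other instances are trivial.

\section{Earlier reductions}
This section is for comparison only; our proof does not depend on it.

Zhang's reduction uses the vertices and edges of $G$ as letters.
For an edge $e=\{u,v\}$, the strings $ue$ and $ve$ receive opposite labels.
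Hence $u$ and $v$ lead to different states, and states can serve as colors.

\citet{DYS} first pass to two letters.
They replace $ve$ by $\tilde v\,0^L\,\tilde e$, where $\tilde v$ and $\tilde e$ are binary codes and $L>4|V|+2|E|\lceil\log_2|E|\rceil$ exceeds the number of states spent on decoding.
A color is then a chain of length $L$, and the colors are bounded by counting disjoint chains.
Next they concatenate these strings, placing $0^N$ with $N>(K+1)L$ before each.
A second count shows that all these separators end in the same state, and a further argument shows that the short chains cannot hide inside the long one.
For Mealy machines, the arguments are carried over separately.

The cycle of \citet{Lingg} needs no such estimates, but their sample is not prefix-closed in general.
It has to omit some labels, because the distance to the only accepting state would reveal which variable satisfies a clause.
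Our cycle instead has one segment for each color, and all these segments carry the same labels.
A walk inside a segment can therefore be labeled completely without revealing the color.

\section{Learning machines from a single binary run}
Given $G$ and $K$, let
\[
  m=(K+1)\,n,\qquad z=\mi^{n}\,(\pl\,\mi^{n-1})^K,\qquad C=(0^m,z).
\]
We define one \emph{test} for each edge and one for each vertex:
\begin{align*}
  T_{ij}&=\bigl(\,0^i1\,0^j1,\ \ \mi^{i+1}\;\pl\,\mi^{j-1}\,\mi\,\bigr)
     &&\text{for $\{i,j\}\in E$ with $i<j$,}\\
  T_{jj}&=\bigl(\,0^j1\,0^j1\,0^{n-1},\ \ \mi^{j+1}\;\pl\,\mi^{j-1}\,\pl\;\mi^{n-1}\,\bigr)
     &&\text{for $j\in V$.}
\end{align*}
The instance consists of the state bound $m$ and the single run
\[
  (x,y)=C\,\prod_{T}\,(C\,T),
\]
where $T$ ranges over the tests in any order.

In the intended automaton, the letter $0$ moves around a cycle of $K+1$ segments with $n$ states each, and $C$ is one lap.
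The first segment lists the vertices, and the others stand for the colors.
The input $0^i1$ walks to vertex $i$ and jumps to the state just before the segment of its color.
The input $0^j1$ then asks whether vertex $j$ has this color.
The answer must be yes if $j=i$, and no if $j$ is adjacent to $i$.

\begin{example}\label{ex:path}
Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$, and let $K=2$.
Then $m=9$ and $z=\mi\mi\mi\pl\mi\mi\pl\mi\mi$.
Figure~\ref{fig:dfa} shows the automaton for the coloring $\Phi(1)=\Phi(3)=1$, $\Phi(2)=2$.
From state $9$, the test $T_{12}=(01001,\ \mi\mi\pl\mi\mi)$ visits $1,3,4,5,9$, and the test $T_{22}=(00100100,\ \mi\mi\mi\pl\mi\pl\mi\mi)$ visits $1,2,6,7,8,7,8,9$.
\end{example}

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[>=latex,thick,x=1.3cm,
  st/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
  \foreach \q in {1,2,3,5,6,8,9} \node[st] (s\q) at (\q,0) {$\q$};
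  \foreach \q in {4,7} \node[st,double,double distance=1.2pt] (s\q) at (\q,0) {$\q$};
  \foreach \a/\b in {1/2,2/3,3/4,4/5,5/6,6/7,7/8,8/9} \draw[->] (s\a) -- (s\b);
  \draw[->,rounded corners] (s9) -- (9,0.9) -- (1,0.9) -- (s1);
  \node[above] at (5,0.9) {$0$};
  \draw[->] (9.75,0) -- (s9);
  \node at (0,-0.85) {$\delta(q,1)$:};
  \foreach \q/\t in {1/3,2/6,3/3,4/7,5/9,6/7,7/9,8/7,9/9} \node at (\q,-0.85) {$\t$};
  \draw[thin] (0.7,-1.25) -- node[below] {vertices} (3.3,-1.25);
  \draw[thin] (3.7,-1.25) -- node[below] {color $1$} (6.3,-1.25);
  \draw[thin] (6.7,-1.25) -- node[below] {color $2$} (9.3,-1.25);
\end{tikzpicture}
\caption{The DFA of Example~\ref{ex:path}, with initial state $9$.
Arrows between states are $0$-transitions.
The target of each $1$-transition is written below its source.}
\label{fig:dfa}
\end{figure}

\begin{lemma}\label{lem:main}
The following are equivalent.
\begin{enumerate}
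\item[\textup{(a)}] $G$ has a $K$-coloring.
\item[\textup{(b)}] Some DFA with at most $m$ states is consistent with the prefix sample of $(x,y)$.
\item[\textup{(c)}] Some Moore machine with at most $m$ states is consistent with $(x,y)$.
\item[\textup{(d)}] Some Mealy machine with at most $m$ states is consistent with $(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b).
Given a $K$-coloring $\Phi$, take $Q=[1,m]$, $q_0=m$, and $F=\{\,kn+1\mid k\in[1,K]\,\}$.
Let $0$ act as the cycle $1\to2\to\dots\to m\to1$, and for $i,j\in[1,n]$ and $k\in[1,K]$ put
\[
  \delta(i,1)=\Phi(i)\,n,\qquad
  \delta(kn+j,1)=\begin{cases}Kn+1&\text{if $\Phi(j)=k$,}\\ m&\text{otherwise.}\end{cases}
\]
It suffices to check that $C$ and each test lead from state $m$ back to $m$ with the prescribed labels.
For $C$ this is immediate.
On input $0^i1\,0^j$, with $k=\Phi(i)$, the DFA enters the states
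\[
  1,\dots,i,\quad kn,\quad kn+1,\dots,kn+j,
\]
whose labels are $\mi^{i+1}\,\pl\,\mi^{j-1}$ because $n\ge2$.
In an edge test we have $\Phi(j)\ne k$, so the final $1$ enters $m$, with label $\mi$.
In a vertex test we have $\Phi(j)=k$, so the remaining input $1\,0^{n-1}$ enters $Kn+1,\dots,Kn+n=m$, with labels $\pl\,\mi^{n-1}$.

\medskip\noindent
(b)$\Rightarrow$(c)$\Rightarrow$(d).
Keep the states and transitions.
For the first implication let $\rho(q)=\pl$ exactly when $q\in F$, and for the second let $\lambda(q,a)=\rho(\delta(q,a))$.

\medskip\noindent
(d)$\Rightarrow$(a).
Let $M$ be such a Mealy machine.
The run begins with $CC=(0^{2m},zz)$.
Hence, for $t\in[0,m-1]$, the state $q_t=\delta^*(q_0,0^t)$ responds to $0^m$ with $z$ rotated left by $t$ places.
These $m$ rotations are distinct, because $z$, read cyclically, has a unique longest block of minus signs (its length is $2n-1$, and the others have length $n-1$).
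So $q_0,\dots,q_{m-1}$ are distinct, and $M$ has no other states.
This has two consequences.
\begin{itemize}
\item The set $P=\{\,q\in Q\mid\lambda(q,0)=\pl\,\}$ has exactly $K$ elements, one for each plus sign of $z$.
\item Only $q_0$ responds to $0^m$ with $z$.
Thus every copy of $C$ starts in $q_0$, and every test starts in the same state $r=\delta^*(q_0,0^m)$.
\end{itemize}
Put $\Phi(i)=\delta^*(r,0^i1)$ for $i\in V$.
The tests say that
\begin{align*}
  M_{\Phi(j)}(0^j1)&=\pl\,\mi^{j-1}\,\pl &&\text{for $j\in V$,}\\
  M_{\Phi(i)}(0^j1)&=\pl\,\mi^{j-1}\,\mi &&\text{for $\{i,j\}\in E$ with $i<j$.}
\end{align*}
The first output symbols show that $\Phi$ maps $V$ into $P$.
The last ones show that $\Phi(i)\ne\Phi(j)$ for every edge $\{i,j\}$.
After numbering the elements of $P$, the map $\Phi$ is a $K$-coloring.
\end{proof}

\begin{theorem}[\citealp{DYS}]\label{thm:main}
\Con{DFA} is NP-complete on samples with $D_+\cup D_-=\pre(x)$ for a single binary string $x$.
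\Con{Moore} and \Con{Mealy} are NP-complete on samples consisting of a single run with binary input and output.
\end{theorem}

\begin{proof}
The problems are in NP.
Indeed, let $x$ be the input string of an instance.
If $m>|x|$, a path with $|x|+1$ states, completed arbitrarily, is a solution.
Otherwise we guess a machine with at most $m$ states and run it on $x$.

For hardness, the run constructed above has $n+|E|$ tests, each of length at most $3n+1$, and $n+|E|+1$ copies of $C$.
Its length is $O(Kn(n+|E|))$, so the run and its prefix sample can be written down in polynomial time.
By Lemma~\ref{lem:main}, this reduces \textsc{GraphColoring} to each of the three problems.
\end{proof}

The printed statement of Theorem~5 of \citet{DYS} also names acyclic DFAs.
This is evidently a slip, as the opening of their Section~5 points out that this case is trivial.
An acyclic automaton never revisits a state, so it needs $|x|+1$ states to read $x$, and a path attains this number.
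(If a missing transition counts as rejection, replace $x$ by the longest positive example, or by $\varepsilon$ if there is none.)
The acyclic problem for a single string is thus in P, and we have left it out of Theorem~\ref{thm:main}.

\section{Conclusion and future work}
We have reproved the NP-completeness of learning DFAs, Moore machines and Mealy machines from one fully labeled binary string.
The two stages of padding and chain counting in the original proof are replaced by one observation: the rotations of $z$ are distinct.
The three models need no separate treatment, because a coloring yields a DFA, while even a Mealy machine yields a coloring.
The state bound also drops, from $\Omega\bigl(K(|V|+|E|\log|E|)\bigr)$ to $(K+1)|V|$.

Our argument relies on the machine having no spare state, so it concerns the decision problem only.
It does not address the separate approximation statement of \citet{DYS} for samples with many runs, nor their question of how well the minimum size can be approximated for a single run.
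A hardness proof for that question would have to cope with machines large enough to start different tests in different states.

\end{document}
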